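# When Preserving Correlation Discloses the Table: A Threshold for Reconstructing Smooth Microdata from Approximate Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

A publication method should keep the correlations among attributes and hide the tuples. This article determines, in order of magnitude, how many tuples are needed before the two goals become compatible. We consider *smooth* tables: there are $n$ independent tuples on $d$ categorical attributes, and each value has at least a constant probability given the preceding attributes. The attributes may be strongly correlated. Any fixed table with bounded domains becomes smooth once each cell is resampled with a small constant probability.

Fix $t\ge2$, let $1\le E=o(\sqrt n)$, and suppose that $n=o\big(d^{t-1}\log(\sqrt n/E)\big)$. We prove that, with high probability, *every* table of $n$ tuples that matches the $t$-way marginals within root-mean-square error $E$ coincides with the microdata in all but a vanishing fraction of the cells. This holds up to the order of the tuples and, when nearly all attributes are binary, up to complementing whole tuples. Hence a computationally unbounded adversary can rebuild the table without knowing any individual or the data distribution. Under the same condition, an adversary who holds the quasi-identifiers recovers almost all values of any additional sensitive attribute with a bounded domain.

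The bound is tight. When $n$ is of larger order, marginals of the same accuracy can be published next to an $l$-diverse anatomy, and the average success of a linking attack grows by only $o(1)$.

## 1 Introduction

Suppose that a clinic owns the microdata in Table 1a, and that researchers are interested in the association between every two attributes. The clinic can release Table 1b instead. The two tables have no tuple in common, yet they return the same answer to every count query on two attributes. This is the idea of *marginal-preserving swapping*, due to Dalenius and Reiss [5].

| (a) Sex | Smoker | Disease | (b) Sex | Smoker | Disease |
|---|---|---|---|---|---|
| M | yes | flu | M | yes | asthma |
| M | no | asthma | M | no | flu |
| F | yes | asthma | F | yes | flu |
| F | no | flu | F | no | asthma |

*Table 1: (a) The microdata, and (b) a table with the same 2-way marginals*

Xiao and Tao [26] point out that a table such as 1b need not exist, and that it may not withstand a linking attack when it does. Their *anatomy* technique publishes the quasi-identifier (QI) attributes exactly, and publishes the sensitive values only by groups. It settles for approximate correlation in exchange for a privacy guarantee.

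Behind both techniques lies one question: how accurately can *any* release preserve correlation before the correlation itself gives the tuples away?

### 1.1 Defects of the Known Limits

The classical reconstruction theorems [6, 8, 16, 23] answer this question for an adversary who already knows the whole table except one column. The marginals are then linear equations in the missing column. A publisher who distorts or withholds the QI values may reasonably reply that no such adversary exists. Moreover, the results for marginals are proved for tables with independent attributes, where there is no correlation to preserve.

The reconstruction attacks carried out on census tabulations [7, 12] are of a different kind. They start from the marginals alone, and they operate on correlated data. All $nd$ cells are unknown, and the equations have degree $t$. To our knowledge, the available theory for correlated data in this setting stops at about $d^{t/2}$ tuples (Section 2.3).

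### 1.2 Rationale of the New Limit

There are about $d^t$ marginal counts, each of which fluctuates by about $\sqrt n$. Reported within error $E$, they carry at most about $d^t\log(\sqrt n/E)$ bits. A smooth table has about $nd$ bits of entropy. Reconstruction is therefore impossible once
$$n\gg d^{t-1}\log(\sqrt n/E).$$
We show that this shortage of bits is the only protection. Below the same bound, a table that preserves the marginals is essentially a copy of the microdata, however it was produced.

### 1.3 Contributions

- We prove that approximate marginals determine a smooth table, in the sense stated in the abstract, whenever $1\le E=o(\sqrt n)$ and $n=o\big(d^{t-1}\log(\sqrt n/E)\big)$ (Theorem 1). The bound on $n$ is optimal in order for every smooth distribution (Theorem 2).
- We show that, under the same condition, a linking attack recovers an arbitrary sensitive attribute with a bounded domain (Theorem 3). This extends the known attacks to correlated QI attributes, with the optimal dependence on $E$.
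- We establish the rigidity theorem on which Theorem 1 rests (Theorem 4). It says that a correspondence between Boolean vectors that respects addition, and covers enough random vectors, essentially permutes and negates coordinates.
- We show that, for independent tuples, anatomy supplemented with rounded marginals protects the average individual as soon as $n$ exceeds the bound in order of magnitude (Theorem 5).

Section 2 reviews earlier research, and Section 3 sets up the model and states the main result. Sections 4 and 5 treat the recovery of one attribute and of the whole table. Section 6 returns to anatomy, and Section 7 lists open problems. The proofs are collected in the appendix.

## 2 Related Work

### 2.1 Data Swapping and Anatomy

Dalenius and Reiss [5] argued, by estimating the number of swaps, that a large enough table is not determined by its low-order marginals. Reiss [21] relaxed the goal to approximate preservation, which is the notion studied here. Fienberg and McIntyre [10] survey the later variants.

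The guarantee of anatomy [26] can fail if the adversary exploits the grouping algorithm [25] or learns the correlation between QI and sensitive values [17]. Xiao, Tao and Koudas [27] show that suitably symmetric grouping algorithms remain safe when they are public. We use that symmetry in Section 6.

### 2.2 Reconstruction Attacks

Dinur and Nissim [8] showed that error $o(\sqrt n)$ on random subset queries reveals a secret column. Kasiviswanathan, Rudelson, Smith and Ullman [16] proved the analogue for marginals, for up to $d^{t-1}$ tuples apart from logarithmic losses. De [6] and Rudelson [23] strengthened their result.

The extra logarithm that discrete unknowns allow is familiar from coin weighing [9]. All these results concern a linear system whose matrix is known to the adversary. In Theorem 1 the matrix is itself unknown.

### 2.3 Tensor Decomposition

The $t$-way marginals are entries of a sum of $n$ rank-one tensors. Exact decompositions with generic real components are unique up to order $d^{t-1}$ components [4]. Genericity, however, covers neither categorical values nor noise.

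For smoothed components, including discrete ones, the guarantees we know reach at most about $d^{t/2}$ components [1–3]. For uniformly random components, $d^{t/2}$ appears to be the limit of polynomial-time methods [18, 24]. A recent algorithm [28] trades running time for rank between $d^{t/2}$ and $d^{t-1}$, for components uniform on $\{\pm1\}^d$.

Theorem 1 supplies no efficient algorithm. It establishes uniqueness under noise for all smooth distributions, up to the counting bound. That bound exceeds $d^{t-1}$, and the theorem includes $t=2$, where real decompositions are not unique.

## 3 Formalization

### 3.1 Concepts

A microtable $X$ has tuples $X_1,\dots,X_n$ and $d$ categorical attributes, each with at least two values. We write $X_{ij}$ for a cell, and $X_{<j}$ for the first $j-1$ columns.

**Definition 1 (Smooth table).** *A random table is **$\eta$-smooth** if its tuples are independent and*
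$$\Pr[X_{ij}=v\mid X_{i1},\dots,X_{i,j-1}]\ge\eta$$
*for every tuple $i$, attribute $j$, and value $v$ of that attribute.*

Each tuple is thus a source in the sense of Santha and Vazirani [22]. The tuples need not be identically distributed. Note that $\eta\le1/2$, and that each domain has at most $1/\eta$ values.

One example is a sample from any population in which no attribute is completely predictable, in the above sense, from the earlier ones. Another is an *arbitrary* fixed table whose cells are independently replaced by uniform values with probability 1%.

A *$t$-way query* counts the tuples that take specified values on $t$ distinct attributes. For two tables of $n$ tuples, $\mathrm{err}(X,Y)$ is the root-mean-square difference of their answers, taken over all $t$-way queries. A small fraction of the answers may therefore be very inaccurate.

**Definition 2 (Gap).** *For tuples $a$ and $b$, let*
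$$\mathrm{dist}(a,b)=\min\Big\{\#\{j:a_j\ne b_j\},\ \ d-\#\{j:\text{attribute } j\text{ is binary and }a_j\ne b_j\}\Big\}.$$
*The **gap** between two tables is $\mathrm{gap}(X,Y)=\frac1{nd}\min_\sigma\sum_i\mathrm{dist}(X_i,Y_{\sigma(i)})$, where $\sigma$ ranges over the permutations of $[n]$.*

The second term identifies a binary tuple with its complement. If a constant fraction of the attributes have three or more values, that term is always $\Omega(d)$. A vanishing gap then simply means that almost all cells agree.

Throughout, $t\ge2$ and $\eta$ are constants, and logarithms have base 2. Asymptotic statements hold along any sequence of parameters and distributions that satisfies the hypotheses. The letters $c$ and $C$ denote positive constants that depend only on the fixed parameters.

| Symbol | Meaning |
|---|---|
| $n,\ d$ | numbers of tuples and attributes |
| $t,\ \tau$ | order of the marginals, and $\tau=t-1$ |
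| $E,\ L$ | error of the marginals ($E\ge1$), and $L=\sqrt n/E$ |
| $H,\ I,\ \mathrm{KL}$ | entropy, mutual information, relative entropy |
| $\mu_\alpha$ | law of a subset of $[n]$ that contains each element independently with probability $\alpha$ |
| $\triangle$ | symmetric difference |

*Table 2: Notation*

### 3.2 The Threshold

**Theorem 1.** *Let $X$ be $\eta$-smooth, and assume that*
$$E\ge1,\qquad L\to\infty,\qquad n=o(d^{t-1}\log L).\tag{1}$$
*Then, with probability $1-o(1)$,*
$$\max\{\mathrm{gap}(X,Y):\ Y\text{ has }n\text{ tuples and }\mathrm{err}(X,Y)\le E\}=o(1).$$

If a publisher releases a swapped or synthetic table of $n$ tuples with error $E$, the release is already a near copy of the microdata.

A release in any other form fares no better, provided that it yields estimates with root-mean-square error $E$. The adversary searches for a table whose answers are within $E$ of the estimates. One exists, namely $X$. Theorem 1, applied with $2E$, shows that any table found is a near copy.

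**Theorem 2.** *There is a constant $\gamma=\gamma(\eta)>0$ with the following property. Let $X$ be $\eta$-smooth, with $d^{t-1}\log(2+L)=o(n)$ and $\log n=o(d)$. Then, with probability $1-o(1)$, there is a table $Y$ of $n$ tuples with $\mathrm{err}(X,Y)\le E$, such that all but $o(n)$ tuples of $X$ are at distance at least $\gamma d$ from every tuple of $Y$.*

### 3.3 Scope

Theorem 1 recovers almost all cells, and hence discloses any constant fraction of the attributes that are declared sensitive. It does not promise the recovery of one designated column. Section 4 does so for an adversary who holds the QI values.

The allowance for complements cannot be dropped. Let $t=2$, and let $X$ be uniform with values $\pm1$. In each column, with sum $S$, keep $|S|$ random cells of the majority sign and negate all the other cells. The column sums are unchanged, and the inner product of two columns changes by $O(n^{1/4})$ in root mean square. Nevertheless, the tuples have been almost entirely complemented.

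## 4 Recovering One Attribute

Fix a reference value for each attribute. For a tuple $a$, let $\chi_j(a)=1$ if $a_j$ is the reference value, and $\chi_j(a)=-1$ otherwise. Let $J_1,\dots,J_\tau$ be sets of $p$ attributes each, where every set precedes the next in the attribute order. The *feature vector* of $a$ is
$$\phi(a)=\big(\chi_{j_1}(a)\cdots\chi_{j_\tau}(a)\big)_{(j_1,\dots,j_\tau)\in J_1\times\dots\times J_\tau}\in\{\pm1\}^{p^\tau}.$$

Suppose that $x\in\{0,1\}^n$ marks the tuples having a given value on some further attribute. Then each coordinate of $\sum_ix_i\phi(X_i)$ is a signed sum of $O(1)$ answers to $t$-way queries. We need this vector to determine $x$ approximately.

**Definition 3 (Separation).** *Vectors $a_1,\dots,a_n\in\{\pm1\}^w$ are **$(K,\varepsilon,\Lambda)$-separated** if $\|\sum_iu_ia_i\|_2^2\ge wn/\Lambda$ for every integer vector $u\in[-K,K]^n$ with at least $\varepsilon n$ nonzero entries.*

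**Lemma 1.** *Fix $\tau\ge1$, $K$ and $\varepsilon>0$. Assume that $\Lambda\to\infty$, $\Lambda\le p$ and $1\le n=o(p^\tau\log\Lambda)$. Then the feature vectors of an $\eta$-smooth table are $(K,\varepsilon,\Lambda)$-separated with probability $1-o(1)$.*

The vectors may far outnumber their dimension, so the lemma cannot follow from a bound on singular values. We prove it by induction on $\tau$, using the Fourier method of Halász [13].

**Theorem 3.** *Let the QI attributes form an $\eta$-smooth table, and assume (1). With probability $1-o(1)$, the following holds for every additional sensitive column over a fixed domain. Suppose that the $t$-way queries involving that column are estimated with root-mean-square error at most $E$. Then an adversary who knows the QI table can recover all but $o(n)$ of the sensitive values.*

## 5 Recovering the Whole Table

### 5.1 Intuition

Let $Y$ be a table with nearly the same marginals as $X$. We fix $o(d)$ attributes of both tables, and build the feature vectors from them. For most remaining attributes, the indicator columns $x$ in $X$ and $y$ in $Y$ satisfy
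$$\sum_ix_i\phi(X_i)\approx\sum_iy_i\phi(Y_i).\tag{2}$$

By Lemma 1, every short additive relation among such vectors $y$ forces nearly the same relation among the vectors $x$. Furthermore, the fixed attributes carry only $o(nd)$ bits, so a typical $x$ retains almost all of its randomness.

We show that these two facts force $y$ to be a rearrangement of $x$, by one permutation that is common to all columns. That permutation matches the tuples of $Y$ to those of $X$. Nothing is assumed about the distribution of $Y$.

### 5.2 A Rigidity Theorem

Let $V\subseteq\{0,1\}^n\times\{0,1\}^n$. A *$k$-sum* is a pair $(u,w)\in\mathbb Z^n\times\mathbb Z^n$ obtained by adding and subtracting at most $k$ members of $V$, with repetition allowed.

**Theorem 4.** *Fix $\eta\in(0,1/2]$, and let $n\to\infty$. Let $(x,y)$ be a random member of $V$. Let $\Gamma$ be a discrete random variable that determines a set $F\subseteq[n]$ and the coordinates of $x$ outside $F$. Assume that:*

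*(a) for each fixed $k$, every $k$-sum $(u,0)$ has $o(n)$ nonzero entries;*

*(b) $\mathbb E|F|-H(x\mid\Gamma)=o(n)$ and $\mathrm{KL}(F\,\|\,\mu_{2\eta})=o(n)$;*

*(c) $\Pr[i\in F\mid x,y]\ge\eta$ for every $i$.*

*Then there are a permutation $\sigma$ and bits $s_1,\dots,s_n$ such that*
$$\sum_i\Pr[x_i\ne y_{\sigma(i)}\oplus s_i]=o(n).$$

In our application, $F$ is the set of cells of a column that were decided by fair coin tosses.

### 5.3 Analysis

We replace linear dimension by the growth rate of the entropy of repeated sums. Repeated sums play a related role in the work of Jain, Sah and Sawhney on subset sums [14]. For a random vector $\xi$, define its set of *pivots* as
$$\mathrm{Piv}_\gamma(\xi)=\{j:H(\xi_j\mid\xi_1,\dots,\xi_{j-1})\ge\gamma\}.$$

**Lemma 2.** *Let $\xi,\xi'$ be random integer vectors in $[-b,b]^n$ that are constant outside a set $D$, and let $\gamma>0$. Let $S$ be the sum of $k$ copies of each, all independent. Then, with $C=C(b,\gamma)$,*
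$$|\mathrm{Piv}_\gamma(\xi)\cup\mathrm{Piv}_\gamma(\xi')|\,\big(\tfrac12\log k-C\big)\le H(S)\le|D|\,\big(\tfrac12\log k+C\big).$$

Lemmas 3–5 assume the hypotheses of Theorem 4. Their error terms are uniform over the distributions concerned. Hypothesis (a) says that $w$ nearly determines $u$, and a dimension count supplies the converse.

**Lemma 3.** *For each fixed $k$, every random $k$-sum $(u,w)$ satisfies $H(u\mid w)=o(n)$ and $H(w\mid u)=o(n)$.*

A *patch* $\beta$ consists of a probability distribution on $V$ and a set $D(\beta)$, outside which $x$ is constant under that distribution. Its *defect* is $\mathrm{def}(\beta)=|D(\beta)|-H(x)\ge0$. The next lemma assigns to each patch a set of coordinates of $y$, in a way that nearly respects distances.

**Lemma 4.** *For a suitable positive $\gamma=o(1)$, let $P(\beta)=\mathrm{Piv}_\gamma(y)$, computed under $\beta$. Then all patches $\beta,\beta'$ satisfy*
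$$|P(\beta)|\ge|D(\beta)|-\mathrm{def}(\beta)-o(n),\tag{3}$$
$$|P(\beta)\triangle P(\beta')|\le|D(\beta)\triangle D(\beta')|+\mathrm{def}(\beta)+\mathrm{def}(\beta')+o(n).\tag{4}$$

To *merge* $\beta$ with $\beta'$, draw $(x,y)$ and $(x',y')$ independently from them, and condition on $x+x'$ and $y+y'$. The conditional law of $(x,y)$ is a random patch $\beta^*$, with
$$D(\beta^*)=\{i\in D(\beta)\cap D(\beta'):x_i\ne x_i'\}.$$

**Lemma 5.** *Let $\kappa=\mathrm{def}(\beta)+\mathrm{def}(\beta')$. Then $\mathbb E\,\mathrm{def}(\beta^*)\le\kappa+o(n)$. Moreover, $D(\beta^*)$ has relative entropy at most $\kappa$ from a uniform subset of $D(\beta)\cap D(\beta')$.*

By (4), $P$ behaves like a non-expanding function of $D$. Merging produces pairs of patches on which this function cannot contract either, because $y$ is Boolean. Fourier analysis then shows that the function is close to a permutation of coordinates.

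## 6 Anatomy Above the Threshold

Recall that *Anatomize* [26] ignores the QI values, and divides the tuples into groups of between $l$ and $2l-1$ tuples with distinct sensitive values. It publishes the QI values, the groups, and the set of sensitive values in each group. We assume that it picks tuples from its buckets uniformly at random, and breaks ties without regard to the identities of the tuples.

Consider the following publisher.

1. If the table has no $l$-diverse partition, release nothing.
2. Otherwise, release the output of *Anatomize*.
3. For every $t$-way query involving the sensitive attribute, also release its answer, rounded down to a multiple of $E$.

Every $t$-way query can now be answered within $E$. We let the adversary know the QI table, the data distribution and the algorithm. The adversary's *success* is the expected fraction of sensitive values guessed correctly, counted as zero when nothing is released.

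**Theorem 5.** *Let the tuples be independent, with arbitrary distributions on $d$ QI attributes and one sensitive attribute. Let $t$, $l$ and the domain sizes be bounded. Then Step 3 increases the best possible success by at most*
$$O\Big(\sqrt{d^{t-1}\log(2+L)/n}\Big).$$
*If the sensitive values are identically distributed and independent of the QI values, the success is at most $1/l$ plus this term.*

Theorems 3 and 5 match. For smooth tables and $1\le E=o(\sqrt n)$, no release of accuracy $E$ resists linking below the threshold. Above it, this accuracy can be added to anatomy at a vanishing cost.

Theorem 5 is an average over individuals. It does not remove what an adversary can infer from the population itself [17].

## 7 Conclusions

For smooth microdata, $t$-way marginals with error $1\le E=o(\sqrt n)$ determine almost the entire table until $n$ reaches the order of $d^{t-1}\log(\sqrt n/E)$. The threshold is the same for an adversary who knows nothing and rebuilds the table as for one who knows all the QI values and seeks one column. Anatomy with rounded marginals attains it.

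Several questions remain open. We have not determined how quickly the gap in Theorem 1 decreases with $L$, or how the threshold depends on $\eta$. It would also be useful to know when one designated attribute can be recovered by an adversary who holds the QI values of the victim only.

## Appendix

Besides elementary information theory, we use four standard facts.

- **(F1)** (Kolmogorov–Rogozin [20]) Suppose that a sum of independent real variables has $k$ summands with no atom larger than $1-c$. Then the sum has no atom larger than $O(1/\sqrt{ck})$.
- **(F2)** An integer variable of variance $v$ has entropy at most $\frac12\log(1+v)+O(1)$.
- **(F3)** (Marton [19]) Suppose that a law on $n$ coordinates has relative entropy $\kappa$ from a product law. Then the two can be coupled so that they differ in at most $\sqrt{n\kappa}$ coordinates in expectation.
- **(F4)** (Friedgut–Kalai–Naor, biased form [11, 15]) For all $\alpha\in(0,1)$ and $\varepsilon>0$ there is $\delta>0$, independent of $n$, with the following property. If a Boolean function has Fourier weight at most $\delta$ above degree one under $\mu_\alpha$, then it agrees with a function of one coordinate with probability at least $1-\varepsilon$.

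**Proof of Lemma 1.** Let $\psi_i\in\{\pm1\}^w$, with $w=p^{\tau-1}$, be the feature vector of $X_i$ on $J_1,\dots,J_{\tau-1}$. For $\tau=1$, let $\psi_i=1$. Fix $u$ as in Definition 3, and put
$$T_j=\sum_iu_i\chi_j(X_i)\psi_i\quad(j\in J_\tau),\qquad s^2=\Lambda/p^\tau.$$
Then $\|\sum_iu_i\phi(X_i)\|^2=\sum_j\|T_j\|^2$.

Given $X_{<j}$, the signs $\chi_j(X_i)$ are independent, and each takes both values with probability at least $\eta$. The characteristic function of each sign at $a$ therefore has modulus at most $e^{-\eta\sin^2a}$. With a Gaussian vector $\theta\sim N(0,s^2\mathrm{Id}_w)$, we obtain
$$\mathbb E\big[e^{-s^2\|T_j\|^2/2}\mid X_{<j}\big]\le B:=\mathbb E_\theta\exp\Big(-\eta\sum_i\sin^2(u_i\langle\theta,\psi_i\rangle)\Big).$$
The bound $B$ depends only on $u$ and the $\psi_i$. Multiply over $j\in J_\tau$ and apply Markov's inequality. Given the $\psi_i$, the vector $u$ violates separation with probability at most
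$$e^{n/2}B^p.\tag{5}$$
There are at most $(2K+1)^n$ choices of $u$.

Let $\xi_i$ be independent variables equal to $1$ and $-1$ with probability $\eta/8$ each, and to $0$ otherwise. We will use
$$e^{-\eta\sin^2a}\le1-\tfrac\eta2\sin^2a=\mathbb E\,e^{2\mathrm i\xi_ia}.\tag{6}$$

*Case 1 ($\tau=1$).* By (6), $B\le\mathbb E\,e^{-2s^2S^2}$, where $S=\sum_i\xi_iu_i$. The Paley–Zygmund inequality gives $\Pr[S^2\ge cn]\ge c$, so $B\le1-c\min\{1,s^2n\}$. By (F1), and because $s\le1$, we also have $B\le C/(s\sqrt n)$. Together, these bounds give $B\le(1+s^2n)^{-c}$.

Write $r=n/p=o(\log\Lambda)$. Since $\log(1+\Lambda r)/r$ decreases in $r$, it is at least $(\log\Lambda)/\max\{r,1\}$, which tends to infinity. Thus $B^p=e^{-\omega(n)}$, and the union bound over $u$ finishes this case.

*Case 2 ($\tau\ge2$).* Fix a large constant $M$. Divide the tuples into batches of size $k=\lceil Mn/p\rceil$, leaving $o(n)$ tuples aside. Since $k=o(p^{\tau-1}\log\Lambda)$, the induction hypothesis applies to each batch. Its vectors $\psi_i$ are $(K,\varepsilon\eta/16,\sqrt\Lambda)$-separated with probability $1-o(1)$. Hence, with probability $1-o(1)$, all but $\varepsilon n/4$ tuples lie in separated batches. Assume this event, which does not involve $u$.

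For every $u$, there are now $N\ge\varepsilon n/(4k)$ separated batches on each of which $u$ has at least $\varepsilon k/2$ nonzero entries. Let $b=\lfloor\sqrt N\rfloor$. Apply Hölder's inequality to these $N$ batches, then the inequality $N\sin^2a\ge\sin^2(ba)$, and then (6). For one such batch $G$, we get
$$B\le\mathbb E_\xi\exp\Big(-2s^2b^2\Big\|\sum_{i\in G}\xi_iu_i\psi_i\Big\|^2\Big).$$

By the Chernoff bound, $(\xi_iu_i)_{i\in G}$ has at least $\varepsilon\eta k/16$ nonzero entries, except with probability $q\le e^{-ck}$. When it does, separation and $b^2\ge N/4$ make the exponent at most $-z$, where $z=\varepsilon\sqrt\Lambda\,n/(8p)$. Therefore, for large $\Lambda$,
$$B\le q+(1-q)e^{-z}\le e^{-c'\min\{k,z\}}\le e^{-c'Mn/p}.$$
The middle inequality uses $k\ge1$, and $c'>0$ does not depend on $M$. By (5), separation fails with probability at most $\big((2K+1)e^{1/2-c'M}\big)^n+o(1)$. As $M$ is arbitrary, the lemma follows. $\square$

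**Proof of Theorem 3.** Take $p=\lfloor d/\tau\rfloor$ and $\Lambda=\min\{L,p\}$. Condition (1) implies $d\to\infty$ and $\log L\le\log n=O(\log d)$. Thus $\log\Lambda\ge c\log L$, and Lemma 1 applies.

The adversary outputs any column whose answers are within $E$ of the estimates. These answers are within $2E$ of the true ones. For each sensitive value, let $u$ be the difference between its indicator vectors in the true column and the output column. Then
$$\Big\|\sum_iu_i\phi(X_i)\Big\|^2=O(p^\tau E^2)=O(p^\tau n/\Lambda^2)<p^\tau n/\Lambda.$$
By Lemma 1, for any fixed $\varepsilon>0$, the vector $u$ has fewer than $\varepsilon n$ nonzero entries. $\square$

**Proof of Lemma 2.** The upper bound follows by applying (F2) to each coordinate in $D$.

For the lower bound, expand $H(S)$ by the chain rule. In the $j$-th term, condition further on the first $j-1$ coordinates of all summands. The $j$-th coordinates of the summands remain independent.

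Suppose that $j\in\mathrm{Piv}_\gamma(\xi)$; the case of $\xi'$ is the same. Each copy of $\xi$, independently and with probability at least $c$, has a conditional law at $j$ with entropy at least $\gamma/2$. Such a law has no atom above $1-c$. With probability $1-e^{-\Omega(k)}$ there are $\Omega(k)$ such copies, and then (F1) gives $S_j$ conditional entropy at least $\frac12\log k-O(1)$. So the $j$-th term is at least $\frac12\log k-C$. $\square$

**Proof of Lemma 3.** Two $k$-sums with the same $w$ differ by a $2k$-sum of the form $(u,0)$. By (a), each $w$ is thus compatible with only $2^{o(n)}$ values of $u$. This proves the first claim.

We next show that
$$|\mathrm{Piv}_\eta(x)|=n-o(n).\tag{7}$$
The numbers $\Pr[i\in F]-H(x_i\mid x_1,\dots,x_{i-1},\Gamma)$ are nonnegative, and by (b) their sum is $o(n)$. By (b) and (F3), $\sum_i|\Pr[i\in F]-2\eta|=o(n)$. Removing $\Gamma$ from the conditioning can only increase entropy, so (7) holds.

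Let $\tilde w$ be a conditionally independent copy of $w$ given $u$, and put $\zeta=w-\tilde w$. Then $(0,\zeta)$ is a $2k$-sum, and $H(\zeta)\ge H(\zeta\mid u,\tilde w)=H(w\mid u)$.

Fix $\gamma>0$ and a large integer $m$. Let $(U,W)$ be the sum of $m$ copies of $(x,y)$, and let $Z$ be the sum of $m$ copies of $\zeta$, all independent. The first claim applies to $(U,W+Z)$, and gives
$$H(W+Z)+o(n)\ge H(U,W+Z)\ge H(U)+H(Z).$$
By Lemma 2 and (7),
$$\big(n-o(n)+|\mathrm{Piv}_\gamma(\zeta)|\big)\big(\tfrac12\log m-C\big)\le n\big(\tfrac12\log m+C\big)+o(n),$$
where $C$ does not depend on $m$. As $m$ is arbitrary, $|\mathrm{Piv}_\gamma(\zeta)|=o(n)$. The chain rule now gives $H(\zeta)\le\gamma n+o(n)$, and $\gamma$ is arbitrary. $\square$

**Proof of Lemma 4.** Let $(U,W)$ be the sum of $m$ independent samples from each of the two patches. By Lemma 3, $H(W)\le H(U)+o(n)$. Apply the lower bound of Lemma 2 to $W$ and the upper bound to $U$, and let $m$ be arbitrarily large. For every fixed $\gamma$, this gives
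$$|P(\beta)\cup P(\beta')|\le|D(\beta)\cup D(\beta')|+o(n),\tag{8}$$
uniformly in the patches. Hence (8) also holds when $\gamma$ tends to zero slowly enough.

Since $y$ is Boolean, $H(y)\le|P(\beta)|+\gamma n$ under $\beta$. By Lemma 3, $H(y)\ge H(x)-o(n)$. This proves (3). Inequality (4) follows from (3), (8) and the identity $|A\triangle B|=2|A\cup B|-|A|-|B|$. $\square$

**Proof of Lemma 5.** The quantity $\kappa$ is the relative entropy of $(x,x')$ from the uniform law on the product of the two subcubes. Under that uniform law, $D(\beta^*)$ is a uniform subset of $D(\beta)\cap D(\beta')$. This gives the second claim.

Under the same law, given $x+x'$, the vector $x$ is uniform on the coordinates in $D(\beta^*)$ and fixed elsewhere. The chain rule for relative entropy therefore yields
$$\mathbb E|D(\beta^*)|-H(x\mid x+x')\le\kappa.$$
Conditioning also on $y+y'$ lowers the entropy by at most $H(y+y'\mid x+x')$, which is $o(n)$ by Lemma 3. $\square$

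**Proof of Theorem 4.** We proceed in five steps, identifying sets with their indicator vectors.

*Step 1: Two sibling patches.* The law of $(x,y)$ given $\Gamma$ is a patch with set $F$, and by (b) its expected defect is $o(n)$. Take an independent copy $(x',y',\Gamma')$, with set $F'$. Merge the two patches, using the samples $(x,y)$ and $(x',y')$, and call the result $\beta_0$. Then merge $\beta_0$ with itself twice, independently, to obtain $\beta_1$ and $\beta_2$.

Write $D_a=D(\beta_a)$ and $P_a=P(\beta_a)$. By Lemma 5, all three patches have expected defect $o(n)$.

Let $\alpha=\eta^2\le1/4$. Consider the ideal experiment in which $U_0\sim\mu_{2\alpha}$, and $U_1,U_2$ are independent uniform subsets of $U_0$. By (b), Lemma 5 and the chain rule, $(D_1,D_2)$ has relative entropy $o(n)$ from $(U_1,U_2)$. By (F3), we can couple them so that $\mathbb E|D_a\triangle U_a|=o(n)$ for $a=1,2$.

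Both $U_1$ and $U_2$ have law $\mu_\alpha$. Their coordinates have correlation $\rho_0=(\frac12-\alpha)/(1-\alpha)\in[\frac13,\frac12]$, and
$$\mathbb E|U_1\triangle U_2|=2\alpha(1-\alpha)(1-\rho_0)n=\alpha n.$$

Let $q_j=\Pr[j\in P_1\mid\beta_0]$. The coordinate $y_j$ can vary under $\beta_1$ only if the two samples from $\beta_0$ that defined $\beta_1$ differ at that coordinate. Two independent, identically distributed bits differ with probability at most $1/2$. Hence $q_j\le1/2$, and by (3),
$$\mathbb E|P_1\triangle P_2|=\mathbb E\sum_j2q_j(1-q_j)\ge\mathbb E|P_1|\ge\alpha n-o(n).\tag{9}$$

*Step 2: A non-expanding function.* For a set $U$, let $\beta[U]$ be a patch drawn from the conditional law of $\beta_1$ given $U_1=U$. Consider any coupling $(U,U')$ of $\mu_\alpha$ with itself, and draw $\beta[U]$ and $\beta[U']$ independently. By (4), their pivot sets differ in at most $\mathbb E|U\triangle U'|+o(n)$ elements in expectation.

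Let $G_j(U)=\Pr[j\in P_1\mid U_1=U]$. The coupling $U'=U$ gives $\sum_j\mathbb E\,G_j(1-G_j)=o(n)$. Define $f(U)=\{j:G_j(U)>1/2\}$. Then $\mathbb E|P_1\triangle f(U_1)|=o(n)$, and for every coupling
$$\mathbb E|f(U)\triangle f(U')|\le\mathbb E|U\triangle U'|+o(n).\tag{10}$$

Applying (4) to $\beta_2$ and $\beta[U_2]$ shows that $\mathbb E|P_2\triangle f(U_2)|=o(n)$ as well. So (9) yields
$$\mathbb E|f(U_1)\triangle f(U_2)|\ge\mathbb E|U_1\triangle U_2|-o(n).\tag{11}$$

*Step 3: Each output depends on one input.* Let $W_k$ be the Fourier weight of degree $k$ under $\mu_\alpha$, summed over the coordinate functions $f_j$. For a $\rho$-correlated pair,
$$\mathbb E|f(U)\triangle f(U')|=2(1-\rho)\Psi(\rho),\qquad\Psi(\rho)=\sum_{k\ge1}W_k(1+\rho+\dots+\rho^{k-1}).$$
By (10) and (11),
$$\Psi(3/4)\le\alpha(1-\alpha)n+o(n)\le\Psi(\rho_0)+o(n).$$
Since $\rho_0\le1/2$, it follows that $\sum_{k\ge2}W_k=o(n)$. By (F4), there are functions $g_j$, each of the form $0$, $1$, $[i\in U]$ or $[i\notin U]$, with $\sum_j\Pr[f_j\ne g_j]=o(n)$.

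*Step 4: The inputs are distinct.* We have $\Pr[j\in P_1]\le1/2$, whereas the forms $1$ and $[i\notin U]$ have mean at least $3/4$. These forms therefore occur only $o(n)$ times. Since $\mathbb E|P_1|\ge\alpha n-o(n)$, the form $0$ also occurs only $o(n)$ times.

Let $R$ be the set of $i$ such that some $g_j$ equals $[i\in U]$. Apply (10) to the coupling that resamples exactly the coordinates in $R$. This gives $2\alpha(1-\alpha)n\le2\alpha(1-\alpha)|R|+o(n)$, so $|R|=n-o(n)$. Choose a permutation $\sigma$ with $g_{\sigma(i)}=[i\in U]$ for all $i\in R$. Then
$$\mathbb E|P_1\triangle\sigma(D_1)|=o(n).\tag{12}$$

*Step 5: Returning to $(x,y)$.* Let $N=\{i\in D_0:y_{\sigma(i)}=y'_{\sigma(i)}\}$. This set is determined by the conditioning that defines $\beta_0$. For $i\in N$, the coordinate $y_{\sigma(i)}$ is constant under $\beta_0$, and hence under $\beta_1$. So (12) gives $\mathbb E|N\cap D_1|=o(n)$.

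On the other hand, Lemma 5 and (F3) give $\mathbb E|N\cap D_1|\ge\frac12\mathbb E|N|-o(n)$. Therefore $\mathbb E|N|=o(n)$.

Let $r^i_{ab}=\Pr[x_i=a,\ y_{\sigma(i)}=b]$. Recall that $D_0=\{i\in F\cap F':x_i\ne x_i'\}$. By (c) and the independence of the two copies,
$$\mathbb E|N|\ge2\eta^2\sum_i\sum_br^i_{0b}\,r^i_{1b}.$$
The Cauchy–Schwarz inequality now gives $\sum_i\sum_b\min\{r^i_{0b},r^i_{1b}\}=o(n)$. In other words, the best predictors of the bits $x_i$ from the bits $y_{\sigma(i)}$ make $o(n)$ errors in expectation.

By (7), all but $o(n)$ of the bits $x_i$ have entropy at least $\eta$. A constant predictor for such a bit errs with probability at least $c$. Thus all but $o(n)$ of the predictors are the identity or the negation, and these define the bits $s_i$. $\square$

**Proof of Theorem 1.** Let $Y=Y(X)$ be a table that attains the maximum in the theorem. It suffices to show that $\mathbb E\,\mathrm{gap}(X,Y)=o(1)$.

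By (1), we can choose $p\to\infty$ with $p=o(d)$ and $n=o(p^\tau\log L)$. Put $\Lambda=\min\{L,p\}$. As in the proof of Theorem 3, $\log\Lambda\ge c\log L$, so Lemma 1 applies.

*The relation $V$.* Let $J$ be a set of $\tau p$ attributes, split in order into $J_1,\dots,J_\tau$. We make (2) precise by setting
$$V=\Big\{(x,y):\Big\|\sum_ix_i\phi(X_i)-\sum_iy_i\phi(Y_i)\Big\|^2\le p^\tau n/\Lambda^{3/2}\Big\}.$$
For an attribute $j$ and a value $v$, let $x^{jv}$ and $y^{jv}$ be the indicator vectors of $v$ in column $j$ of $X$ and $Y$. There are $\Theta(d)$ pairs $(j,v)$. Call a pair *good* if $(x^{jv},y^{jv})\in V$.

Choose $J$ uniformly at random. A given set of $t$ attributes has exactly $\tau$ members in $J$ with probability $O((p/d)^\tau)$. Hence the squared norms in the definition of $V$, summed over the pairs with $j\notin J$, have expectation
$$O\big((p/d)^\tau d^tE^2\big)=O(d\,p^\tau n/\Lambda^2).$$
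The expected number of pairs that are not good is thus $O(p+d/\sqrt\Lambda)=o(d)$. Fix a set $J$ for which this bound holds in expectation over $X$.

Let $Z$ consist of the columns $J$ of both tables, together with the list of good pairs. Then $Z$ determines $V$, and
$$H(Z)=O(np+d)=o(nd).$$

*The fair cells.* Fix a pair $(j,v)$, and write $x=x^{jv}$. Let $\pi_i(a)=\Pr[x_i=a\mid X_{<j}]$, which is at least $\eta$ for $a=0,1$. Given $X$, put each $i$ into a set $F$ independently, with probability $\eta/\pi_i(x_i)\in[\eta,1]$. Let $\Gamma$ consist of $(j,v)$, $X_{<j}$, $F$, and the coordinates of $x$ outside $F$.

Given $X_{<j}$, the event that $i\in F$ and $x_i=a$ has probability $\eta$ for each $a$, independently over $i$. Thus $F$ has law $\mu_{2\eta}$ given $X_{<j}$, and $x$ is uniform on the coordinates in $F$ given $\Gamma$. The chain rule yields
$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(F\mid Z,X_{<j})\,\|\,\mu_{2\eta}\big)+\big(\mathbb E|F|-H(x\mid Z,\Gamma)\big)\le I(Z;F,x\mid X_{<j}).\tag{13}$$

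The pair $(F,x)$ is generated from the first $j$ columns and fresh randomness. So the right side of (13) is at most $I(Z;X_{<j+1}\mid X_{<j})$. These quantities, summed over $j$, total at most $H(Z)$. The average of (13) over all pairs $(j,v)$ is therefore $o(n)$.

*Applying rigidity.* By Lemma 1 and Markov's inequality, with probability $1-o(1)$ the value $z$ of $Z$ has three properties:

1. The vectors $\phi(X_i)$ are $(K,\varepsilon,\Lambda)$-separated, where $K\to\infty$ and $\varepsilon\to0$ slowly enough.
2. All but $o(d)$ pairs are good.
3. Conditioned on $Z=z$, the two nonnegative terms on the left of (13) average to $o(n)$ over the pairs.

Condition on such a $z$, choose a good pair uniformly, and let $(x,y)=(x^{jv},y^{jv})$. We check the hypotheses of Theorem 4.

For fixed $k$, the triangle inequality shows that a $k$-sum $(u,0)$ satisfies
$$\Big\|\sum_iu_i\phi(X_i)\Big\|^2\le k^2p^\tau n/\Lambda^{3/2}<p^\tau n/\Lambda.$$
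So the first property gives (a). The other two properties, with the convexity of relative entropy, give (b). Finally, $(x,y)$ and $Z$ are functions of $X$ and the chosen pair, and given these, each $i$ lies in $F$ with probability at least $\eta$. This gives (c).

Theorem 4 provides $\sigma$ and $s_1,\dots,s_n$, depending only on $z$. The pairs that are not good contribute at most $o(nd)$ mismatches. Hence the expected number of triples $(i,j,v)$ with
$$x^{jv}_i\ne y^{jv}_{\sigma(i)}\oplus s_i$$
is $o(nd)$.

If $s_i=0$, every attribute on which $X_i$ and $Y_{\sigma(i)}$ differ produces such a triple. If $s_i=1$, every attribute produces one, except for the binary attributes on which the two tuples differ. The number of triples is thus at least $\sum_i\mathrm{dist}(X_i,Y_{\sigma(i)})$, which completes the proof. $\square$

**Proof of Theorem 2.** Let $R$ list the values $\lfloor a/E\rfloor$ over the answers $a$ to all $t$-way queries. The tuples are independent, so each answer has variance at most $n$. By (F2),
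$$H(R)=O(d^t\log(2+L))=o(nd).$$
Let $Y$ be a conditionally independent copy of $X$ given $R$. Then $\mathrm{err}(X,Y)\le E$. By independence of the tuples,
$$\sum_iI(X_i;Y)\le I(X;Y)\le H(R).$$

The tuple $X_i$ takes no value with probability above $(1-\eta)^d$. At most $2\sum_{k\le\gamma d}\binom dk\eta^{-k}$ tuples lie within distance $\gamma d$ of a given one. Since $\log n=o(d)$, a small enough $\gamma$ ensures that $X_i$ is within $\gamma d$ of some tuple of a *fixed* table with probability at most $2^{-cd}$.

By data processing, the corresponding probability for the table $Y$ is at most $(I(X_i;Y)+1)/(cd)$. These bounds sum to $o(n)$, and Markov's inequality finishes the proof. $\square$

**Proof of Theorem 5.** Let $A$ consist of the QI table and the outcome of Steps 1 and 2, and let $R$ be the output of Step 3. By (F2), $H(R\mid A)=O(d^{t-1}\log(2+L))$.

Suppose that an anatomy is released. Permuting sensitive values inside its groups does not change the probability that *Anatomize* produces it, because the algorithm treats the tuples symmetrically. The posterior given $A$ is therefore the prior given the QI table, conditioned on the set of values in each group. In particular, the groups are independent given $A$.

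Let $v_i$ be the sensitive value of tuple $i$. Since each group has fewer than $2l$ tuples,
$$\sum_iI(v_i;R\mid A)\le2l\,H(R\mid A).$$
By Pinsker's inequality, observing $R$ raises the best probability of guessing $v_i$ by at most $\sqrt{I(v_i;R\mid A)}$. Averaging over $i$ and using concavity of the square root proves the first claim.

Under the additional assumption, the posterior given $A$ is uniform over the arrangements inside each group. The success without $R$ is then at most $1/l$. $\square$
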